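# The approximate Hahn-Banach-Lagrange theorem in separable Banach spaces and arithmetical transfinite recursion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dinh and Mo showed that the asymptotic Farkas lemma and an approximate Hahn-Banach-Lagrange theorem, both free of qualification conditions, can be deduced from each other. We determine their exact logical strength for separable Banach spaces. Closed sets and epigraphs are coded in the standard way, by their open complements, and nets are expressed by finite sets of test points. Over RCA₀, both theorems are then equivalent to arithmetical transfinite recursion, ATR₀. So are the approximate Hahn-Banach theorem, the Fenchel-Moreau theorem and the separation of a point from a closed convex set, and each of them implies ATR₀ already in $\ell_2$. They are therefore strictly stronger than the usual separable Hahn-Banach theorem, which is equivalent to weak König's lemma. Computable data always have hyperarithmetical approximate multipliers, but no fixed level of that hierarchy suffices. With the same coding, the existence of optimal values is equivalent to ATR₀ for Hilbert spaces and to Π¹₁ comprehension for Banach spaces.

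## 1. INTRODUCTION AND PRELIMINARY

The Farkas lemma and the Hahn-Banach theorem can each be derived from the other [9]. In [5] this was extended to versions that assume a qualification condition. Dinh and Mo [6] then treated versions that assume none: the asymptotic Farkas lemma, and an approximate form of the Hahn-Banach-Lagrange theorem of Simons [15] in which the sublinear function may take the value $+\infty$. Is this last pair also equivalent to the classical Hahn-Banach theorem, or does it contain a stronger principle?

Since all these statements are true, the question has a precise meaning only over a base theory that does not prove them. Reverse mathematics [16] provides such a theory, RCA₀, which corresponds roughly to computable mathematics. It also provides a strictly increasing scale of systems,

$$\mathrm{RCA}_0<\mathrm{WKL}_0<\mathrm{ACA}_0<\mathrm{ATR}_0<\Pi^1_1\text{-}\mathrm{CA}_0 .$$

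Brown and Simpson [4] placed the separable Hahn-Banach theorem at WKL₀. Humphreys and Simpson [11] placed the separation of open convex sets at WKL₀, and the separation of convex sets given by dense sequences at ACA₀. See [8] for the computational content of the Hahn-Banach theorem and [2] for the finite Farkas lemma in constructive mathematics. At the top of the scale are the existence of weak\* closures of subspaces [10] and Ekeland's principle for lower semicontinuous functions [7].

The known separation results need interior points or dense sequences. The hypotheses of [6] supply only closedness, and extracting a dense sequence from a general closed set requires Π¹₁-CA₀ [3]. For closed linear subsets of Hilbert and Banach spaces, Avigad and Simic [1] left the strength of this extraction, and of the existence of distances, between ACA₀ and Π¹₁-CA₀.

We prove that, for separable Banach spaces and the standard coding of closed sets, the qualification-free theorems formulated in Section 2 lie exactly at ATR₀ (Theorem 4.1). For the Hahn-Banach theorem with a subspace given by a dense sequence, the outcome is as follows.

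| Sublinear function | Extension | Equivalent over RCA₀ to |
|---|---|---|
| continuous | exact | WKL₀ [4, 11] |
| lower semicontinuous, finite everywhere | exact | ACA₀ (Proposition 4.1) |
| lower semicontinuous, $+\infty$ allowed | approximate | ATR₀ (Theorem 4.1) |

We also determine the strength of the statements from [1] just mentioned (Theorem 4.2). The coding matters: when dense sequences are supplied with the data, ACA₀ proves the approximate Hahn-Banach-Lagrange theorem (Remark 3.1).

Several tools are borrowed. Reduction to a finite problem by compactness is the method of [11]. Lemma 3.1 formalizes a case of Kreisel's selection theorem (see [14]). Lemma 4.1 is the argument of [16, V.5.1] with unique witnesses; see [12] for related principles. The new steps are the use of selection to obtain multipliers without finding points of the convex sets, and the coding of a transfinite recursion into one closed linear set.

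We follow the conventions of [16]. A separable Banach space $X$ is the completion of a countable normed $\mathbb Q$-vector space $A=\{a_0,a_1,\dots\}$. We write $x^*\in X^*$ to say that $x^*$ is a bounded linear functional, coded by its values on $A$. A *closed set* is coded by a sequence of open balls, possibly empty, with centres in $A$ and rational radii, whose union is its complement. A set is *separably closed* if it is the closure of a sequence of its points. It is *located* if the distance to it exists as a continuous function. The indicator function of $D$ is $i_D$.

A proper lower semicontinuous (lsc) function $f:X\to\mathbb R\cup\{+\infty\}$ is coded by its epigraph. This is a nonempty closed subset of $X\times\mathbb R$ which is closed upwards and contains no vertical line. The function is *convex* if its epigraph is convex, and *sublinear* if its epigraph is a convex cone. Inequalities are read through epigraphs. For example, $x^*\le S$ means that $x^*(x)\le t$ for all $(x,t)\in\operatorname{epi}S$. In ACA₀ each value $f(x)$ exists in $\mathbb R\cup\{+\infty\}$.

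Let $S$ be lsc and sublinear on $Y$. In [6], the $S$-convex mapping $g:X\to Y\cup\{\infty\}$ is required to make the set

$$G=\{(x,y,\lambda):S(g(x)-y)\le\lambda\}$$

closed, and we take $G$ as its code. Thus $G$ is a closed convex set whose section at each $x$ is either empty or of the form $\{(y,\lambda):S(v-y)\le\lambda\}$. In the first case $g(x)=\infty$, and every function composed with $g$ has value $+\infty$ at $x$. In the second case $g(x)$ denotes any such $v$. The choice of $v$ affects neither $S(g(x)-y)$ nor $y^*(g(x))$ for $y^*\le S$.

Trees are nonempty subtrees of $\mathbb N^{<\mathbb N}$, and paths are infinite. The system ATR₀ adds the following axiom to ACA₀. For each countable well-ordering $\prec$ and each arithmetical formula $\theta$, there is a set $\Lambda$ such that

$$\Lambda_k=\{n:\theta(n,\Lambda^{\prec k})\}\quad\text{for all }k\text{ in the field of }\prec. \tag{1.1}$$

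Here $\Lambda_k=\{n:(n,k)\in\Lambda\}$ and $\Lambda^{\prec k}=\{(n,j)\in\Lambda:j\prec k\}$.

Section 2 formulates the statements and recalls the known results that we use. Section 3 proves the statements in ATR₀. Section 4 proves the converse implications and treats optimal values.

## 2. Farkas and Hahn-Banach statements in second-order arithmetic

### 2.1. The statements

All spaces are separable Banach spaces. Let $C\subset X$ be closed and convex, let $f$ be proper, lsc and convex on $X$, let $S$ and $g$ be as above, and let $\beta\in\mathbb R$. Consider the assumption

$$f+S\circ g\ge\beta\ \text{ on }C,\qquad f(x_0)+S(g(x_0))<+\infty\ \text{ for some }x_0\in C. \tag{2.1}$$

**(HBL) [Approximate Hahn-Banach-Lagrange theorem]** *Assume (2.1). For all $p_1,\dots,p_m\in X$ and $\varepsilon>0$ there are $y^*\in Y^*$ with $y^*\le S$, and $x_1^*,x_2^*,x_3^*\in X^*$, such that*

$$f(p_j)+(y^*\circ g)(p_j)\ge\beta-\varepsilon\quad\text{whenever }p_j\in C, \tag{2.2}$$

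$$f^*(x_1^*)+(y^*\circ g)^*(x_2^*)+i_C^*(x_3^*)\le\varepsilon-\beta, \tag{2.3}$$

$$|(x_1^*+x_2^*+x_3^*)(p_j)|\le\varepsilon\quad\text{for all }j. \tag{2.4}$$

Inequality (2.3) does not presuppose that the conjugates exist. It means that

$$x_1^*(u)+x_2^*(v)+x_3^*(w)-f(u)-y^*(g(v))\le\varepsilon-\beta$$

for all $u\in\operatorname{dom}f$, $v\in\operatorname{dom}g$ and $w\in C$.

In ordinary mathematics, take $\beta$ to be the infimum and index the functionals by the pairs $(\{p_1,\dots,p_m\},\varepsilon)$. This gives the nets of [6, Theorem 3.1], with the factors $\gamma_i$ appearing there equal to $1$. The other statements are expressed in the same way.

**(F) [Asymptotic Farkas lemma]** *Let $K\subset Y$ be a closed convex cone, and let $g$ be $K$-convex, coded by its closed $K$-epigraph $\{(x,y):y\in g(x)+K\}$. Suppose that $f\ge0$ on $C\cap g^{-1}(-K)$ and that $f$ is finite somewhere on this set. For all $p_1,\dots,p_m\in X$ and $\varepsilon>0$, conditions (2.2)–(2.4) can be satisfied with $\beta=0$ and $y^*\ge0$ on $K$.*

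**(HB) [Approximate Hahn-Banach theorem]** *Let $S$ be lsc and sublinear on $X$. Let $F$ be a closed or separably closed linear subspace, and let $\phi\le S$ be a continuous linear functional on $F$. For all $p_1,\dots,p_m\in F$ and $\varepsilon>0$ there is $x^*\le S$ with $|x^*(p_j)-\phi(p_j)|\le\varepsilon$ for all $j$.*

**(SW) [Approximate sandwich theorem]** *Let $S$ be lsc and sublinear on $X$, with $-f\le S$ and $\operatorname{dom}f\cap\operatorname{dom}S\ne\emptyset$. For all $p_1,\dots,p_m\in X$ and $\varepsilon>0$ there is $x^*\le S$ with $-f(p_j)\le x^*(p_j)+\varepsilon$ for all $j$.*

In (SW) we keep the exact inequality $x^*\le S$. The proof of [6, Corollary 3.2] gives it after rescaling, although that corollary states it only in the limit.

### 2.2. Known results

**(K1)** In RCA₀, a Π⁰₁ condition on points that respects equality defines a closed set, and the Baire category theorem holds [16, II.5].

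**(K2)** WKL₀ proves the Hahn-Banach theorem in the following form, which is equivalent to WKL₀ over RCA₀. If $P$ is continuous and sublinear, then every bounded linear $\phi\le P$ on a separably closed subspace extends to some $x^*\le P$ [4, 11].

**(K3)** Over RCA₀, the system ACA₀ is equivalent to the existence of the range of every injection $\mathbb N\to\mathbb N$, and to the existence of the supremum of every nondecreasing sequence in $[0,1]$. It proves the Heine-Borel and Bolzano-Weierstrass theorems for simplices and for countable products of compact intervals [16, III.1, III.2, IV.1].

**(K4)** In ACA₀, for each Π¹₁ formula $\psi(n)$ there are trees $T_n$ such that $\psi(n)$ holds exactly when $T_n$ has no path. For each arithmetical formula $\chi(n,\Lambda)$ there are trees $T_n$ whose paths correspond bijectively to the sets $\Lambda$ satisfying $\chi(n,\Lambda)$. In both cases the trees are computable from the parameters [16, V.1.4, V.5.4].

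**(K5)** ATR₀ permits arithmetical recursion on a tree without paths, from the successors of a node to the node. It also proves the Σ¹₁ axiom of choice [16, V.1.3, V.8.3].

**(K6)** Over RCA₀, the system Π¹₁-CA₀ is equivalent to the existence of $\{n:T_n\text{ has a path}\}$ for every sequence of trees [16, VI.1.1]. It proves that every nonempty closed set is separably closed [3].

We also use the minimax theorem for finite matrices. For rational matrices it is proved in RCA₀ by elimination of variables. The real case follows in ACA₀ by approximation and compactness.

## 3. Approximate Hahn-Banach-Lagrange theorem in ATR₀

For a closed set, the assertion that a given inequality holds at all its points is Π¹₁. In ATR₀ we cannot in general form the set of all true assertions of this kind. We can, however, select true ones from finite lists.

**Lemma 3.1** (ATR₀). *Let $\psi(n,i)$ be Π¹₁, and let $(k_n)$ be a sequence of integers such that $\forall n\,\exists i<k_n\,\psi(n,i)$. Then there is a function $h$ with $h(n)<k_n$ and $\psi(n,h(n))$ for all $n$.*

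*Proof.* By (K4), take trees $T_{n,i}$ that have no path exactly when $\psi(n,i)$ holds. Let $U_n$ be the tree of tuples $s=(s_i)_{i<k_n}$, where the nodes $s_i\in T_{n,i}$ all have the same length. No $U_n$ has a path. Joining these trees at a new root and using (K5), define a relation $R$ by recursion:

> $R(n,s,i)$ holds if, for every immediate successor $t$ of $s_i$ in $T_{n,i}$, there is an immediate successor $s'$ of $s$ in $U_n$ with $s'_i=t$ and $R(n,s',i)$.

Suppose that $R(n,s,i)$ fails for all $i<k_n$. For each $i$, let $t_i$ be the least successor witnessing the failure. Then $s'=(t_i)_{i<k_n}$ is an immediate successor of $s$, and $R(n,s',i)$ again fails for all $i$. Repeating this step produces a path of $U_n$, which is impossible.

We may therefore let $h(n)$ be the least $i$ for which $R$ holds at the root of $U_n$. By the definition of $R$, a path of $T_{n,h(n)}$ could be lifted step by step to a path of $U_n$. Hence $\psi(n,h(n))$ holds. ∎

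**Theorem 3.1** [Mazur-Orlicz theorem for closed sets] (ATR₀). *Let $P$ be continuous and sublinear on $X$. Let $(W_k)$ be a sequence of closed convex subsets of $E\times X\times\mathbb R$ such that $t\le P(x)$ for all $(z,x,t)\in W_k$. Then there is a sequence $(x_k^*)$ in $X^*$ such that $x_k^*\le P$, and $t\le x_k^*(x)$ for all $(z,x,t)\in W_k$.*

*Proof.* Choose $\kappa$ with $P\le\kappa\|\cdot\|$, and integers $N_i\ge\kappa\|a_i\|+1$. Let $\Sigma_n$ be the finite set of tuples $(\sigma_i)_{i<n}$ of integer multiples of $2^{-n}$ with $|\sigma_i|\le N_i$. Call $\sigma\in\Sigma_n$ *$k$-admissible* if

$$\sum_{i<n}q_i\sigma_i\le P\Big(\sum_{i<n}q_ia_i\Big)+2^{-n}\sum_{i<n}|q_i|\quad\text{for all }q\in\mathbb Q^n, \tag{3.1}$$

$$t\le\sigma_i+\kappa\|x-a_i\|+2^{-n}\quad\text{for all }i<n\text{ and }(z,x,t)\in W_k. \tag{3.2}$$

This is a Π¹₁ condition on $(k,n,\sigma)$.

We first show that $\Sigma_n$ contains a $k$-admissible tuple. Suppose it does not. By Σ¹₁ choice there is a finite list of points $(z_l,x_l,t_l)\in W_k$ such that every $\sigma\in\Sigma_n$ satisfying (3.1) violates (3.2) at one of them. By arithmetical induction, $W_k$ contains all convex combinations of these points. Hence $\sum\lambda_lt_l\le P(\sum\lambda_lx_l)$ whenever all $\lambda_l\ge0$.

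Following the usual proof of the Mazur-Orlicz theorem (see [15]), put

$$P_1(x)=\inf\Big\{P\Big(x+\sum\lambda_lx_l\Big)-\sum\lambda_lt_l:\ \lambda_l\in\mathbb Q,\ \lambda_l\ge0\Big\}.$$

Then $-P(-x)\le P_1(x)\le P(x)$. The function $P_1$ is sublinear and $\kappa$-Lipschitz, and its code exists by arithmetical comprehension. By (K2) there is $x^*\le P_1$. It satisfies $x^*\le P$, and also $x^*(x_l)\ge t_l$ because $P_1(-x_l)\le-t_l$. Rounding the numbers $x^*(a_i)$ gives a tuple in $\Sigma_n$ that satisfies (3.1), and satisfies (3.2) at every point of the list. This is a contradiction.

By Lemma 3.1 we can now choose a $k$-admissible $\sigma^{k,n}\in\Sigma_n$ for every pair $(k,n)$. Extend these tuples by zeros. By (K3) there is a subsequence of the indices $n$ along which $\sigma_i^{k,n}\to u_i^k$ for all $k$ and $i$.

From (3.1) we get $\sum q_iu_i^k\le P(\sum q_ia_i)$ for every finitely supported rational $q$. Applying this to $q$ and $-q$ shows that $a_i\mapsto u_i^k$ is $\mathbb Q$-linear and bounded. It therefore defines a functional $x_k^*\le P$. From (3.2) we get $t\le x_k^*(a_i)+\kappa\|x-a_i\|$ on $W_k$ for every $i$. Letting $a_i$ tend to $x$ finishes the proof. ∎

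**Corollary 3.1** [Separation theorem] (ATR₀). *For each closed convex $D\subset X$ there is a sequence of continuous affine functions $\ell_k$, all nonpositive on $D$, with the following property. If $\operatorname{conv}\{p_1,\dots,p_m\}$ is disjoint from $D$, then some $\ell_k$ is positive at every $p_j$.*

*Proof.* Write the complement of $D$ as a union of open balls $B(b_k,r_k)$. Apply Theorem 3.1 with $E=\{0\}$, $P=\|\cdot\|$ and $W_k=(b_k-D)\times\{r_k\}$. The function $\ell_k(x)=x_k^*(x-b_k)+r_k$ is nonpositive on $D$ and positive on $B(b_k,r_k)$.

Suppose the convex hull of the $p_j$ misses $D$. The Heine-Borel theorem gives $N$ such that

$$\max_{k<N}\sum_j\lambda_j\ell_k(p_j)>2^{-N}$$

for every probability vector $\lambda$. By the minimax theorem, some convex combination of $\ell_0,\dots,\ell_{N-1}$ is positive at every $p_j$, and its coefficients can be taken rational. It remains to add all rational convex combinations to the sequence. ∎

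**Corollary 3.2** [Fenchel-Moreau theorem] (ATR₀). *Each proper lsc convex function $\Psi$ has a sequence of continuous affine minorants $\mu_k$ with the following property. If $\Psi>c$ on $\operatorname{conv}\{z_1,\dots,z_m\}$, then some $\mu_k$ exceeds $c$ at every $z_j$. In particular, $\Psi=\sup_k\mu_k$.*

*Proof.* Apply Corollary 3.1 to $\operatorname{epi}\Psi$, with a sequence closed under rational convex combinations. Write $\ell_k(z,t)=\nu_k(z)-\tau_kt$. Since the epigraph is nonempty and closed upwards, $\tau_k\ge0$.

Fix $z_0\in\operatorname{dom}\Psi$. Some $\ell_{k_0}$ is positive at $(z_0,\Psi(z_0)-1)$, and this forces $\tau_{k_0}>0$. If $\ell_k$ is positive at the points $(z_j,c)$, then so is $(1-q)\ell_k+q\ell_{k_0}$ for small rational $q>0$. Hence the functions $\nu_k/\tau_k$ with $\tau_k>0$ have the required property. ∎

**Theorem 3.2** [Approximate Hahn-Banach-Lagrange theorem]. *ATR₀ proves* (HBL).

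*Proof.* On $X^3\times Y$ consider the proper convex function

$$\Psi(u,v,w,y)=f(u)+S(g(v)-y)+i_C(w).$$

The inequality $\Psi(u,v,w,y)>t$ holds exactly when either $w\notin C$, or there are rationals $r,\lambda$ with $r+\lambda>t$, $(u,r)\notin\operatorname{epi}f$ and $(v,y,\lambda)\notin G$. This condition is Σ⁰₁, so $\Psi$ has an lsc code by (K1).

Put $\hat x=(x,x,x,0)$. By (2.1), $\Psi(\hat x)\ge\beta$ for all $x\in X$. Let $\rho=\Psi(\hat x_0)-\beta$, and choose $R>0$ with $(\rho+\varepsilon)/R\le\varepsilon$. By Corollary 3.2, one of the minorants $\mu_k$, written as

$$\mu(u,v,w,y)=x_1^*(u)+x_2^*(v)+x_3^*(w)-y^*(y)+c, \tag{3.3}$$

satisfies $\mu(\hat x)>\beta-\varepsilon$ for $x=0$, for $x=p_j$, and for $x=x_0\pm Rp_j$.

Evaluating $\mu\le\Psi$ at $(x_0,x_0,x_0,g(x_0)-y)$ shows that $y^*-S$ is bounded above. By homogeneity, $y^*\le S$.

Evaluating $\mu\le\Psi$ at $(u,v,w,g(v))$, where $v\in\operatorname{dom}g$ and $w\in C$, gives

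$$x_1^*(u)+x_2^*(v)+x_3^*(w)+c\le f(u)+y^*(g(v)). \tag{3.4}$$

Since $c=\mu(\hat0)>\beta-\varepsilon$, we obtain (2.3). Taking $u=v=w=p_j$ in (3.4) gives (2.2), which is trivial when $p_j\notin\operatorname{dom}g$.

Finally, put $x^*=x_1^*+x_2^*+x_3^*$. Then

$$\beta-\varepsilon<\mu(\hat x_0)\pm Rx^*(p_j)\le\beta+\rho\pm Rx^*(p_j),$$

and (2.4) follows. ∎

**Corollary 3.3.** *ATR₀ proves* (F), (HB), (SW) *and the following exact statements.*

**(E1)** *If (2.1) holds and $S$ is continuous and real-valued, then there is $y^*\le S$ with $f+y^*\circ g\ge\beta$ on $C$.*

**(E2)** *If $F\subset X$ is a closed linear set and $\phi$ is a continuous linear function on $F$ with $|\phi|\le\kappa\|\cdot\|$, then $\phi$ extends to a linear functional on $X$ with the same bound.*

*Proof.* Statement (F) is (HBL) with $S=i_{-K}$ and $\beta=0$. Statement (SW) follows by taking $C=X=Y$, $g=\mathrm{id}$ and $\beta=0$.

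For (HB) with $F$ closed, apply (SW) to $f=-\phi+i_F$ and the points $\pm p_j$. If $F$ is separably closed, regard it as a Banach space, and apply (HBL) to $f=-\phi$, the inclusion $g:F\to X$ and the same points.

For (E1), apply Theorem 3.1 with $P=S$ to the closed convex set

$$W=\{((x,r,\lambda),y,t):\ x\in C,\ f(x)\le r,\ (x,y,\lambda)\in G,\ t=\beta-r-\lambda\}.$$

On $W$ we have $\beta\le f(x)+S(g(x))\le r+\lambda+S(y)$, so $t\le S(y)$. In the conclusion, take $r=f(x)$, $y=g(x)$ and $\lambda=0$.

For (E2), apply Theorem 3.1 to the graph of $\phi$ and $P=\kappa\|\cdot\|$. ∎

**Remark 3.1.** Suppose that dense sequences are given in $C$, $\operatorname{epi}f$ and $G$. They yield a dense sequence in $\operatorname{epi}\Psi$, which is a continuous image of the product of these sets. Condition (3.2) then needs testing only on a sequence, so it is arithmetical. Lemma 3.1 and Σ¹₁ choice can be replaced by the choice of least indices. Thus ACA₀ proves (HBL) for such data.

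In Hilbert spaces we can say more.

**Lemma 3.2** (ACA₀). *Let $X$ be a Hilbert space and let $(\ell_k)$ be a sequence of continuous affine functions. Put*

$$D=\{x:\ell_k(x)\le0\text{ for all }k\},\qquad O_n=\{x:\ell_k(x)<2^{-n}\text{ for all }k<n\}.$$

*Suppose that all $O_n$ are nonempty and that the distances $d_n$ from a point $a$ to $O_n$ are bounded. Then $D$ has a point $\pi(a)$ nearest to $a$, obtained arithmetically and uniformly from the data.*

*Proof.* The sets $O_n$ are open, convex and decreasing. Each $d_n$ is an infimum over $A\cap O_n$, and $d_n$ increases to a limit $d$. Let $b_n$ be the first point of $A\cap O_n$ with $\|a-b_n\|^2<d_n^2+2^{-n}$. For $m\ge n$ the midpoint of $b_n$ and $b_m$ lies in $O_n$, so the parallelogram law gives

$$\|b_n-b_m\|^2\le2(d^2-d_n^2)+2^{2-n}.$$

The limit $\pi(a)$ belongs to $D$ and has distance $d$ from $a$. No point of $D$ is closer, because $D\subset O_n$ for all $n$. ∎

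**Theorem 3.3** (ATR₀). *Let $X$ be a Hilbert space.*

(a) *Every nonempty closed convex subset of $X$ is separably closed and located. Every proper lsc convex function on $X$ that is bounded below has an infimum.*

(b) *Under (2.1), there are sequences $y_n^*\le S$ and $x_{1n}^*,x_{2n}^*,x_{3n}^*$ that satisfy (2.3) with $\varepsilon=2^{-n}$, and $\|x_{1n}^*+x_{2n}^*+x_{3n}^*\|\le2^{-n}$. Consequently $f+\liminf_n y_n^*\circ g\ge\beta$ on $C$.*

*Proof.* (a) By Corollary 3.1, Lemma 3.2 applies to the given set and to every $a\in A$. The points $\pi(a)$ are dense in the set, and they determine the distance function arithmetically. For a function, take a dense sequence in its epigraph and form the infimum of the last coordinates.

(b) Keep the notation of the proof of Theorem 3.2, and close $(\mu_k)$ under rational convex combinations. Given $\varepsilon$, choose $R>\|x_0\|$ with $(\rho+\varepsilon)/(R-\|x_0\|)\le\varepsilon$. Let $B$ be the closed ball of radius $R$ about $0$.

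Put $\ell_k(x)=\mu_k(\hat x)-\beta+\varepsilon/2$. No point satisfies all the inequalities $\ell_k\le0$. By Lemma 3.2 with $a=0$, some $O_n$ misses $B$, so $\max_{k<n}\ell_k>0$ on $B$.

Apply the minimax theorem to longer and longer initial segments of a dense sequence in $B$, and pass to a limit in the simplex. This gives a convex combination of $\ell_0,\dots,\ell_{n-1}$ that is nonnegative on $B$. After a rational approximation of its coefficients, we find $\mu_k$ with $\mu_k(\hat x)\ge\beta-\varepsilon$ on $B$.

Since $\mu_k(\hat x_0)\le\beta+\rho$, the coefficients of $\mu_k$ in (3.3) satisfy $c\ge\beta-\varepsilon$ and $\|x_1^*+x_2^*+x_3^*\|\le\varepsilon$. These two conditions are arithmetical in $k$, so we can take the least such $k$ for each of $\varepsilon=1,\frac12,\frac14,\dots$. As before $y^*\le S$, and the remaining assertions follow from (3.4). ∎

## 4. The equivalence of the asymptotic Farkas lemma, the approximate Hahn-Banach-Lagrange theorem and transfinite recursion

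A *coordinate system* on $X$ consists of a sequence $(e_j)$ in the unit ball and a bounded operator $Q:X\to c_0$ that maps $e_j$ to the $j$-th unit vector. The spaces $\ell_p$, $1\le p<\infty$, and $c_0$ have obvious coordinate systems in RCA₀. In ordinary mathematics every infinite-dimensional separable Banach space has one, because it has a bounded biorthogonal sequence whose vectors span a dense subspace [13].

**Theorem 4.1.** *Over RCA₀, each of the following statements is equivalent to ATR₀:*

(i) *the approximate Hahn-Banach-Lagrange theorem* (HBL);

(ii) *the asymptotic Farkas lemma* (F);

(iii) *the approximate Hahn-Banach theorem* (HB);

(iv) *the approximate sandwich theorem* (SW);

(v) *every proper lsc convex function is the supremum of its continuous affine minorants;*

(vi) *if $D$ is closed and convex and $p\notin D$, then some continuous affine function is positive at $p$ and nonpositive on $D$;*

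(vii) *every proper lsc sublinear function has a bounded linear minorant;*

(viii) (E1);

(ix) (E2).

*Moreover, RCA₀ proves that ATR₀ follows if any one of these holds for a single space $X=Y$ that has a coordinate system.*

The proof passes through a principle about trees.

**Lemma 4.1.** *Over RCA₀, the following statement implies ATR₀.*

**(U)** *For each sequence of trees $T_m$ having at most one path each, there is a set $Z$ such that, for every $m$ and every path $\alpha$ of $T_m$, we have $m\in Z$ if and only if $\alpha(0)=1$.*

*Proof.* Let $h$ be an injection. Let $T_m$ consist of the strings $0^k$ such that $h(i)\ne m$ for all $i<k$, the string $\langle1\rangle$, and the strings $\langle1,i\rangle0^k$ with $h(i)=m$. Each $T_m$ has exactly one path, and (U) produces the range of $h$. Thus ACA₀ holds.

Now fix a well-ordering $\prec$ and an arithmetical formula $\theta$. For $m=(n,k)$ with $k$ in the field of $\prec$, consider the pairs $(b,\Lambda)$ such that:

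- $\Lambda=\Lambda^{\prec k}$, and the equation in (1.1) holds at every $j\prec k$;
- $b\in\{0,1\}$ is the truth value of $\theta(n,\Lambda)$.

These conditions are arithmetical. By arithmetical transfinite induction, at most one pair satisfies them. By (K4) there are trees $T_m$ whose paths correspond bijectively to these pairs, and we can arrange that each path begins with its $b$. For other $m$, take a tree without paths.

Let $Z$ be given by (U). Suppose that $Z$ satisfies the equation in (1.1) at every $j\prec k$. For each $n$, the set $Z^{\prec k}$ then gives a path of $T_{(n,k)}$. Hence $(n,k)\in Z$ exactly when $\theta(n,Z^{\prec k})$ holds. By arithmetical transfinite induction, $Z$ satisfies (1.1). ∎

*Proof of Theorem 4.1.* Section 3 derives all nine statements in ATR₀. For (vii), note that the linear part of an affine minorant of a sublinear function is again a minorant.

For the converse, we work in RCA₀ in a space $X$ with a coordinate system, and prove (U). Relist the given trees as $(T_n)$ so that the $m$-th one occurs at every position $n=\langle m,l\rangle$, where the pairing function satisfies $\langle m,l\rangle\ge l$.

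*Step 1: a closed linear set.* Index the coordinates by the pairs $(n,s)\in\mathbb N\times\mathbb N^{<\mathbb N}$ and one extra symbol $o$. Write $x_j=(Qx)_j$. Let $V$ be the set of $x\in X$ such that, for all $n$, all nonempty strings $s,t$ and all $k\ge1$,

$$\begin{aligned}
&x_{n,s}=0&&\text{if }s\notin T_n,\\
&x_{n,s}\,x_{n,t}=0&&\text{if }s\text{ and }t\text{ are incomparable},\\
&x_{n,s}\big(x_{n,s}-4^{-n-|s|}x_{n,\emptyset}\big)=0,\\
&\sup_{|s|=k}|x_{n,s}|=4^{-n-k}|x_{n,\emptyset}|.
\end{aligned} \tag{4.1}$$

Because $Q$ takes its values in $c_0$, the suprema are continuous functions of $x$, uniformly coded in $n$ and $k$. Thus (4.1) is Π⁰₁, and $V$ is closed.

Let $x\in V$, and consider its $n$-th block $(x_{n,s})_s$. If $x_{n,\emptyset}=0$, the block vanishes. Otherwise, for each $k$ there is exactly one $s$ of length $k$ with $x_{n,s}\ne0$, and it can be found by search. These strings form a path $\alpha$ of $T_n$. The block is then $x_{n,\emptyset}$ times the $n$-th block of

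$$v_n(\alpha)=e_{n,\emptyset}+\sum_{k\ge1}4^{-n-k}e_{n,\alpha|k}.$$

Conversely, a vector whose blocks all have one of these two forms belongs to $V$.

Since $T_n$ has at most one path, the possible $n$-th blocks are closed under linear combinations. Therefore $V$ is a linear set, although its defining equations are nonlinear. Note also that

$$\|v_n(\alpha)-e_{n,\emptyset}\|\le4^{-n}/3. \tag{4.2}$$

*Step 2: a functional whose extensions give (U).* Let $\operatorname{med}$ denote the median of three numbers, and put

$$\phi(x)=\sum_{n\ge0}2^{-n}\operatorname{med}\big(-|x_{n,\emptyset}|,\ 4^{n+1}x_{n,\langle1\rangle},\ |x_{n,\emptyset}|\big).$$

The series converges at an explicit rate on bounded sets. So $\phi$ is continuous on $X$, and $|\phi(x)|\le2\|Qx\|$. On $V$ the $n$-th median equals $4^{n+1}x_{n,\langle1\rangle}$, so $\phi$ is linear on $V$. For a path $\alpha$ of $T_n$ we have $\phi(v_n(\alpha))=2^{-n}b(\alpha)$, where $b(\alpha)=1$ if $\alpha(0)=1$ and $b(\alpha)=0$ otherwise.

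Suppose that

$$\text{some }x^*\in X^*\text{ agrees with }\phi\text{ on }V. \tag{4.3}$$

Choose $l$ with $|x^*|\le2^l\|\cdot\|$. For $n\ge l$ and any path $\alpha$ of $T_n$, estimate (4.2) gives

$$|2^nx^*(e_{n,\emptyset})-b(\alpha)|\le1/3.$$

For each $m$, take $n=\langle m,l\rangle$ and compute a rational $q_m$ within $1/10$ of $2^nx^*(e_{n,\emptyset})$. The set $Z=\{m:q_m>1/2\}$ exists in RCA₀ and satisfies (U). It is therefore enough to obtain (4.3).

*Step 3: the nine statements.* Define the closed linear sets

$$H=\{x\in V:x_o=\phi(x)\},\qquad L=\{x:x=x_oe_o\}=\mathbb Re_o.$$

Then $H\cap L=\{0\}$. Suppose that

$$\text{some }y^*\in X^*\text{ vanishes on }H\text{ but not at }e_o. \tag{4.4}$$

Normalize so that $y^*(e_o)=-1$. For $x\in V$, the vector $x+(\phi(x)-x_o)e_o$ lies in $H$, and hence $y^*(x)+x_o=\phi(x)$. So (4.4) implies (4.3).

In the following applications $g$ is the identity and $\beta=0$. Where a test point is needed we use $e_o$, with $\varepsilon=1/2$.

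- [(i) or (ii) ⇒ (4.4)] Take $C=L$ and $f(x)=-x_o$, with $S=i_H$ or $K=H$. The multiplier vanishes on $H$, and (2.2) gives $y^*(e_o)\ge1/2$.
- [(iii) ⇒ (4.4)] Take $S=i_H$, $F=L$, and the functional $x\mapsto x_o$ on $L$.
- [(iv) ⇒ (4.4)] Take $S=i_H$ and $f(x)=-x_o+i_L(x)$.
- [(v) or (vi) ⇒ (4.4)] Applied to $i_H$ or to $H$, these give an affine function that is nonpositive on $H$ and positive at $e_o$. Take its linear part.
- [(vii) ⇒ (4.3)] A linear minorant of $\phi+i_V$ agrees with $\phi$ on the linear set $V$.
- [(viii) ⇒ (4.3)] Take $C=X$, $f=-\phi+i_V$ and $S=\kappa\|\cdot\|$, where $\kappa$ is a bound for $\phi$ on $V$. Then $y^*\ge\phi$ on $V$, so equality holds there.
- [(ix) ⇒ (4.3)] Extend $\phi$ from $V$.

Lemma 4.1 now gives ATR₀. ∎

The argument for (i) uses only (2.2), and only for an indicator function $S$. The equivalence is therefore unchanged if one drops (2.3) and (2.4), or allows $y^*\le\gamma S$ with $\gamma>0$ as in [6].

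The next consequence is a statement of ordinary mathematics. See [14] for the hyperarithmetical hierarchy.

**Corollary 4.1.**

(a) *Under (2.1), the functionals in* (HBL) *can be taken from one sequence that is hyperarithmetical in the codes of the spaces and the data.*

(b) *For each computable ordinal $\xi$, there is a proper lsc sublinear function on $\ell_2$, with a computable code, all of whose bounded linear minorants compute the iterated Turing jump $\emptyset^{(\xi)}$.*

(c) *If $X$ is an infinite-dimensional separable Banach space, then no Borel map assigns a bounded linear minorant to every code of a proper lsc sublinear function on $X$.*

*Proof.* (a) The relation $R$ of Lemma 3.1 is defined by arithmetical recursion on a well-founded tree that is arithmetical in the data. So it is hyperarithmetical in the data. The sequence $(\mu_k)$ is arithmetical in $R$ and the data. The axiom of Σ¹₁ choice was used only to verify that admissible tuples exist.

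(b) In Lemma 4.1, use the Turing jump as the recursion step and a computable well-ordering of length $\xi+1$. The trees are computable, and so is the code of $\phi+i_V$. By Step 2, each of its bounded linear minorants computes the resulting hierarchy.

(c) Suppose there were such a map. Let $z$ code the map, the space and a coordinate system. There is a $z$-computable ordinal $\xi$ such that the value of the map at each $z$-computable code is computable from $z^{(\xi)}$. The construction in (b), carried out in $X$ relative to $z$, gives a $z$-computable code whose minorants compute $z^{(\xi+1)}$ when joined with $z$. This is impossible. ∎

The value $+\infty$ is essential for the strength of (HB), even when the coding is kept fixed.

**Proposition 4.1.** *Over RCA₀, the following is equivalent to ACA₀. If $S$ is lsc and sublinear with $\operatorname{dom}S=X$, then every bounded linear $\phi\le S$ on a separably closed subspace extends to some $x^*\le S$.*

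*Proof.* Assume ACA₀. By Baire's theorem, one of the closed symmetric convex sets $\{x:S(x)\le n,\ S(-x)\le n\}$ contains a ball about $0$. Hence $S$ is Lipschitz. Its values on $A$ form a sequence by arithmetical comprehension, so $S$ has a continuous code and (K2) applies.

Conversely, let $(b_n)$ be a nondecreasing sequence in $[0,1]$. Define $S$ on $\mathbb R^2$ by

$$\operatorname{epi}S=\{(x,y,t):(1-2^{-n})x+b_ny\le t\text{ for all }n\}.$$

Then $\operatorname{dom}S=\mathbb R^2$, and $\phi(x,0)=x$ is dominated by $S$. Let $x+cy$ be a dominated extension. For each upper bound $t$ of $(b_n)$ we have $(0,1,t)\in\operatorname{epi}S$, so $c\le t$. For each $m$ we have $(2^m,-1,2^m-b_m)\in\operatorname{epi}S$, so $c\ge b_m$. Thus $c=\sup_nb_n$, and (K3) gives ACA₀. ∎

So far $\beta$ has been any lower bound. We finish with the existence of the greatest one.

**Theorem 4.2** [Optimal values and distances]. *Consider these statements:*

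(a) *every nonempty closed convex set is located and separably closed;*

(b) *every closed linear set is located;*

(c) *every closed linear set is separably closed;*

(d) *every proper lsc convex function that is bounded below has an infimum.*

*Over RCA₀, each is equivalent to ATR₀ when asserted for all separable Hilbert spaces, or just for $\ell_2$. Each is equivalent to Π¹₁-CA₀ when asserted for all separable Banach spaces, or just for $\ell_1$.*

*Proof.* The Hilbert statements follow from Theorem 3.3(a). The Banach statements follow from (K6), since distances and infima are arithmetical in a dense sequence.

For the converses, let $(T_n)$ be trees, with at most one path each in the case of $\ell_2$. We show that $Z=\{n:T_n\text{ has a path}\}$ exists. For $\ell_1$ this gives Π¹₁-CA₀ by (K6). For $\ell_2$ it gives (U), on passing to the subtrees of strings compatible with $\langle1\rangle$, and hence ATR₀.

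In $\ell_2$ use the set $V$ defined by (4.1). In $\ell_1$ use instead the closed linear set $V$ defined by

$$x_{n,s}=0\ \ (s\notin T_n),\qquad x_{n,s}=4\sum_jx_{n,s^\frown j}\ \ (\text{all }n,s).$$

In both cases $V$ has two properties.

1. If $x\in V$ and $x_{n,\emptyset}\ne0$, then $T_n$ has a path. In $\ell_1$, the path is found by searching repeatedly for a successor with a nonzero coordinate.
2. If $T_n$ has a path $\alpha$, then $V$ contains a vector $v$ supported in block $n$, with $v_{n,\emptyset}=1$ and $\|v-e_{n,\emptyset}\|\le1/3$. In $\ell_1$, take $v=\sum_{k\ge0}4^{-k}e_{n,\alpha|k}$.

Statement (a) implies (b), so it suffices to treat the other three.

[(b) ⇒ $Z$ exists] The distance from $e_{n,\emptyset}$ to $V$ is at most $1/3$ if $T_n$ has a path, and is $1$ otherwise. So $Z$ exists by Δ⁰₁ comprehension.

[(c) ⇒ $Z$ exists] The tree $T_n$ has a path exactly when some member $x$ of a dense sequence in $V$ has $x_{n,\emptyset}\ne0$. This is a Σ⁰₁ condition. Apply this first to the trees $\{0^k:h(i)\ne n\text{ for all }i<k\}$, where $h$ is an injection. It shows that the range of $h$ is Δ⁰₁, so ACA₀ holds. Then $Z$ exists for the original trees.

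[(d) ⇒ $Z$ exists] Put $t_n(x)=2^nx_{n,\emptyset}$. Let $\beta$ be the infimum of the bounded linear functional $f=-\sum_n10^{-n}t_n$ over the closed convex set

$$D=\{x\in V:0\le t_n(x)\le1\text{ for all }n\}.$$

Fix $N$, put $\delta=10^{-N-1}/(N+2)$, and choose $x\in D$ with $f(x)<\beta+\delta$. Let $n\le N$. If $T_n$ has no path, then $t_n(x)=0$. If it has one, then $x+2^{-n}(1-t_n(x))v\in D$, so $10^{-n}(1-t_n(x))<\delta$.

Thus the finite set $Z_N=\{n\le N:t_n(x)>1/2\}$ consists exactly of those $n\le N$ for which $T_n$ has a path. Moreover,

$$\Big|\beta+\sum_{n\in Z_N}10^{-n}\Big|\le(N+2)\delta+\frac{10^{-N}}9<\frac{10^{-N}}4 .$$

The sums attached to distinct subsets of $\{0,\dots,N\}$ differ by at least $10^{-N}$. Hence $Z_N$ can be computed from $\beta$ uniformly in $N$, and $Z$ exists. ∎

For Banach spaces, then, the existence of the optimal value of a convex program is a strictly stronger principle than the existence of approximate multipliers for each of its lower bounds.
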